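\documentclass{article}
\usepackage{amssymb,amsmath}
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}[1][Proof:]{\begin{trivlist}
\item[\hskip \labelsep {\bfseries #1}]}{\hfill$\blacksquare$\end{trivlist}}
\def\R{{\bf R}}
\def\T{{\rm T}}
\def\E{{\mathbb E}}
\def\tr{{\rm tr}\,}
\def\poly{{\rm poly}}

\title{Constrained LQR Design in Polynomial Time:\\
A Square-Root Threshold for Relaxing the Saturation Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Interior-point methods solve the constrained LQR problem in time polynomial in the horizon, but the
horizon that a design requires can be exponential in the size of the data. We ask how well
the infinite-horizon problem can be solved in time polynomial in the data alone. We consider
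stabilizable discrete plants of order $r$ with positive definite weights, symmetric limits on inputs
and outputs, and a given initial state. We will show that the average trajectory of a classical LQR,
whose weights are switched at random times, costs no more than the constrained optimum (up to any
tolerance) and exceeds the limits by a factor of at most $3\sqrt r$. For rational data and any
attainable cost target, this design is computed deterministically in time polynomial in their bit
size. We will prove that the exponent $1/2$ is optimal: unless ${\rm NP}\subseteq{\rm BPP}$, no
polynomial algorithm can decide such a design problem with the factor $r^{1/2-\delta}$, even for stable
single-input plants and an exponential loss in cost. For plants of fixed order, the factor can be
lowered to $1+\epsilon$, with the same factor in cost. By comparison, designs based on an invariant
ellipsoid can require a factor arbitrarily close to $2r-1$.
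\end{abstract}

\section{Introduction}

A classical LQR design requires one Riccati equation, whose size is the order $r$ of the plant. When
the actuators saturate, this equation is usually replaced by a quadratic program over $N$ time steps.
Yang \cite{yang13} eliminated the states, obtained a box-constrained program in $Nm$ variables for a
plant with $m$ inputs, and solved it by an arc-search interior-point method in
$O(\sqrt{Nm}\log(1/\epsilon))$ iterations. Wu and Braatz \cite{wb25} later obtained an iteration count
of the same order that does not depend on the data.

The number $N$, however, is not a property of the plant. The counterpart of the classical design is the
infinite-horizon problem, and the finite program reproduces it when $N$ is long enough for the state to
reach a region where the limits are inactive \cite{cm96,sr98,skj15}. For the integrator
$x_{t+1}=x_t+u_t$ with $|u_t|\le1$ and $x_0=2^L$, this takes about $2^L$ steps. Slow poles and fast
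sampling have the same effect. An algorithm that is polynomial in $N$ is therefore not polynomial in
the description of the design problem.

There are several ways to avoid a long horizon. One can search for a linear gain with an invariant
ellipsoid on which the limits hold \cite{kbm96,hl01}, or use time blocks of growing length
\cite{sz23}. One can also bound the optimal cost from below by an unconstrained problem with modified
weights \cite{wb09}. To our knowledge, none of these methods has been shown to approximate the true
constrained optimum, for all plants, within a factor that depends only on the order. Hardness results
are known for other questions, such as the stability of model predictive control \cite{lofberg26} and
Markov decision processes with a horizon written in binary \cite{bknps19}. They do not say how good a
polynomial-time design can be.

In this paper, we will measure a design by the factor $\gamma$ by which the limits must be enlarged
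for it to match the optimal constrained cost. This measure is known in scheduling as resource
augmentation \cite{kp00}. By scaling, it is the same as keeping the true limits and competing with the
best control for limits that are $\gamma$ times tighter. For stabilizable plants with positive
definite weights and symmetric limits, we will prove the following.
\begin{itemize}
\item[(1)] A concave program built from Riccati recursions has a value between the optimal costs
for $\gamma=\sqrt{6r}$ and for $\gamma=1$. It has logarithmically many variables per constraint
(Theorem \ref{sandwich}).
\item[(2)] For rational data and a given cost target, a deterministic polynomial algorithm either
proves the target unattainable or returns a design with $\gamma=3\sqrt r$ (Theorem \ref{main}).
\item[(3)] The same task with $\gamma=r^{1/2-\delta}$ is NP-hard under randomized reductions
(Theorem \ref{hard}).
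\item[(4)] For fixed $r$, it can be done with $\gamma=1+\epsilon$ and relative cost error $\epsilon$,
in time polynomial in the data and $1/\epsilon$ (Theorem \ref{fixed}).
\end{itemize}
The factors in (1) and (2) do not depend on the number of constraints, the poles, the conditioning of
the weights, or the initial state. The invariant ellipsoid method cannot guarantee any factor below
$2r-1$ (Theorem \ref{ellipsoid}).

The idea behind (1) and (2) is short. The weights of a classical LQR can regulate the mean square of a
signal over a period of time, but not its peak. We divide time into phases of random, geometrically
growing lengths, tune the weights of each phase, and average the resulting trajectories. The averaged
signal at any instant turns out to be a sum of two traces of matrices of rank at most $r$. The mean
squares bound the Frobenius norms of these matrices, and so they bound the peak. This step is related
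to the Nikolskii-type inequalities for shift-invariant spaces of Borwein and Erd\'elyi \cite{be06}.

Section 2 collects notations and tools. Section 3 defines the problem and the randomly scheduled LQR,
and Section 4 bounds its average. Section 5 presents the algorithm. Section 6 proves the hardness
result and treats plants of fixed order. Section 7 gives two examples, and Section 8 concludes. The
more routine proofs are deferred to the appendix.

\section{Some Notations and Technical Lemmas}

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the maximum norm, $\|\cdot\|_F$ for
the Frobenius norm, and $\E$ for expectation. For symmetric matrices, $X\preceq Y$ means that $Y-X$ is
positive semidefinite. Running times count bit operations. The letter $L$ denotes the total binary
length of the rational input, and ``$\poly$'' denotes a polynomial in $L$ unless other arguments are
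shown. A symmetric set is symmetric about the origin.

\begin{lemma}\label{trace}
If a square matrix $M$ has rank at most $r$, then $|\tr M|\le\sqrt r\,\|M\|_F$.
\end{lemma}
\begin{proof}
The sum of the singular values bounds $|\tr M|$, and at most $r$ of them are nonzero. Apply the
Cauchy--Schwarz inequality.
\end{proof}

The next lemma is a standard consequence of the ellipsoid method \cite[Chapter 4]{gls88}.

\begin{lemma}\label{concave}
Let $g$ be a concave function on a rational box, with values and Lipschitz constant bounded by
$2^{\poly}$. Suppose that $g$ can be evaluated at rational points to any given number of bits in
polynomial time. Then a rational point of the box whose value is within $\delta$ of the maximum can be
found in time $\poly(L,\log(1/\delta))$.
\end{lemma}

We will also use the usual approximation of a convex body by a net of directions.

\begin{lemma}\label{net}
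Let $D\subset\R^a$ be a symmetric convex body lying between the balls of radii $2^{-b}$ and $2^b$,
over which linear functions can be maximized to any given number of bits in polynomial time. Let
$0<\eta\le1/5$. In polynomial time multiplied by $(a/\eta)^{O(a)}$, one can compute a symmetric polytope
$S$ with $(1+3\eta)^{-1}D\subset S\subset D$. It has $(a/\eta)^{O(a)}$ rational vertices, each of length
$\poly(a,b,\log(1/\eta))$.
\end{lemma}
\begin{proof}
See Appendix A.
\end{proof}

The last lemma is Chan's theorem \cite[Theorem 1.1]{chan16}, applied to the pairwise independent
subgroup $\{(a+bi)_{i\in{\bf Z}_p}:a,b\in{\bf Z}_p\}$ of ${\bf Z}_p^p$, which has $p^2$ elements.

\begin{lemma}\label{chan}
Fix a prime $p\ge5$. Given a list of constraints, each involving $p$ variables with values in
${\bf Z}_p$, it is NP-hard to distinguish whether some assignment satisfies at least half of them, or
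every assignment satisfies at most a fraction $2p^{2-p}$ of them.
\end{lemma}

\section{Constrained LQR and Randomly Scheduled LQR}

Let $x_t\in\R^r$ be the state and $u_t\in\R^m$ the control. The plant and its constrained signals are
\begin{equation}\label{plant}
x_{t+1}=Ax_t+Bu_t,\qquad y_t=(u_t,Cx_t)\in\R^q .
\end{equation}
If $C$ is absent, only the actuators are limited, as in \cite{yang13}. For a given $x_0$ and
$\ell(x,u)=x^\T Qx+u^\T Ru$, define
\begin{equation}\label{cost}
J_\gamma=\inf\Big\{\sum_{t=0}^\infty\ell(x_t,u_t):\ \|y_t\|_\infty\le\gamma
\mbox{ for all }t\ge0\Big\}\in[0,\infty].
\end{equation}
The constrained LQR problem is the case $\gamma=1$. A uniformly bounded sequence of controls has a
pointwise convergent subsequence, so Fatou's lemma shows that a finite infimum is attained.

\medskip\noindent{\bf Assumption:}
\begin{itemize}
\item[1.] $(A,B)$ is stabilizable, and $Q$ and $R$ are positive definite.
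\end{itemize}
Let $P_\infty$ and $K_\infty$ be the cost matrix and the gain of the classical LQR. With
$\kappa=\tr R^{-1}+\tr(CQ^{-1}C^\T)$, we have
\begin{equation}\label{kappa}
\|y_t\|^2\le\kappa\,\ell(x_t,u_t).
\end{equation}

Fix an integer $n\ge1$, and let $b_0,\ldots,b_{n-1}\in\{0,1\}$ be independent fair bits. Set
\[
s_0=0,\qquad s_{k+1}=s_k+2^k(1+b_k).
\]
For $k<n$, {\it phase} $k$ consists of the times $s_k\le t<s_{k+1}$. Phase $n$ consists of all
$t\ge s_n$. This schedule has three properties.
\begin{itemize}
\item[(S1)] The time $s_k=2^k-1+\sum_{j<k}2^jb_j$ is uniformly distributed on a set ${\cal S}_k$ of
$2^k$ consecutive integers, and it determines $b_0,\ldots,b_{k-1}$.
\item[(S2)] Phase $k<n$ has expected length $c_k=\frac32\,2^k$.
\item[(S3)] Each time $t$ has positive probability of lying in at most two phases. Indeed, phase $k<n$
requires $2^k\le t+1<2^{k+2}$, and phase $n$ requires $t+1\ge2^n$.
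\end{itemize}

The bit $b_k$ is revealed at time $s_k+2^k$. A {\it policy} chooses $u_t$ as a function of the bits
revealed up to time $t$, with no limit on $y_t$. Its expected cost and its energies are
\[
V=\E\sum_{t\ge0}\ell(x_t,u_t),\qquad E_{ki}=\E\sum_{t\,\in\,{\rm phase}\ k}y_{t,i}^2 .
\]
Let $E\in\R^{nq}$ collect the $E_{ki}$ with $k<n$, and let $c\in\R^{nq}$ have the entries
$c_{ki}=c_k$. For a vector of weights $d\ge0$ in $\R^{nq}$, define
\[
\phi(d)=\min_{\rm policies}\ (V+d^\T E).
\]
This is an unconstrained LQ problem with random jumps, of the kind treated in \cite{cfm05}. Write the
stage cost in phase $k$ as
\[
\ell(x,u)+\sum_id_{ki}y_i^2=x^\T Q_kx+u^\T R_ku,
\]
and denote its Riccati map by
\[
{\cal R}_k(P)=Q_k+A^\T PA-A^\T PB(R_k+B^\T PB)^{-1}B^\T PA .
\]

\begin{lemma}\label{dp}
Let $P_n=P_\infty$ and, for $k=n-1,\ldots,0$,
\begin{equation}\label{riccati}
\tilde P_k=\tfrac12P_{k+1}+\tfrac12{\cal R}_k^{2^k}(P_{k+1}),\qquad P_k={\cal R}_k^{2^k}(\tilde P_k),
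\end{equation}
where the exponent denotes iteration. Then $\phi(d)=x_0^\T P_0x_0$. Under the optimal policy there are
deterministic matrices $F_{k,j}\in\R^{q\times r}$ such that
\begin{equation}\label{linear}
y_{s_k+j}=F_{k,j}\,x_{s_k}\quad\mbox{whenever $s_k+j$ lies in phase $k$.}
\end{equation}
\end{lemma}
\begin{proof}
We use backward induction. From time $s_n$ the problem is the classical LQR. At time $s_k+2^k$, with
equal probability, phase $k+1$ starts at once or after $2^k$ more steps with weights $Q_k,R_k$. The
expected optimal cost from that time therefore has the matrix $\tilde P_k$. The first $2^k$ steps of
the phase then give $P_k$. The optimal control is a linear state feedback whose gain depends only on
$k$ and on the time $j$ spent in the phase, which proves (\ref{linear}).
\end{proof}

We call this policy the {\it scheduled LQR}, and write $V(d)$ and $E_{ki}(d)$ for its cost and
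energies. A deterministic control with $\|y_t\|_\infty\le1$ is a policy, and it has $E\le c$ by (S2).
Therefore
\begin{equation}\label{lower}
\hat J_n:=\sup_{d\ge0}\ \big(\phi(d)-c^\T d\big)\le J_1 .
\end{equation}
The function $\phi$ is a minimum of affine functions, so (\ref{lower}) is a concave program in $nq$
variables. The next lemma identifies its gradient.

\begin{lemma}\label{smooth}
If $d\ge0$ and $d+\Delta\ge0$, then
\[
-\kappa^2\phi(d)\|\Delta\|_\infty^2\le\phi(d+\Delta)-\phi(d)-\Delta^\T E(d)\le0 .
\]
\end{lemma}
\begin{proof}
See Appendix A.
\end{proof}

\section{The Average of the Scheduled LQR}

For given weights $d$, the {\it averaged design} is the deterministic control $\bar u_t=\E u_t$, where
$u_t$ is generated by the scheduled LQR. Since the plant is linear, it produces $\bar x_t=\E x_t$ and
$\bar y_t=\E y_t$. A single run of the scheduled LQR may have very high peaks. The following lemma,
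which is the central step of the paper, shows that the average does not.

\begin{lemma}\label{peak}
The cost of the averaged design is at most $V(d)$. If $E_{ki}(d)\le\omega\,2^k$ for all $i$ and all
$k=0,\ldots,n$, then
\[
\|\bar y_t\|_\infty\le2\sqrt{\omega r}\quad\mbox{for all }t\ge0 .
\]
\end{lemma}
\begin{proof}
The first claim is Jensen's inequality. For the second, fix $t$, $i$, and $k$. By (S1), the state at
the start of phase $k$ is a function of the starting time, say $x_{s_k}=\xi(s_k)$. Let $f_j^\T$ be row
$i$ of $F_{k,j}$. Let $\pi_j$ be the probability that $s_k+j$ lies in phase $k$, an event that is
independent of $s_k$. Thus $\pi_j\in\{0,\frac12,1\}$, and $\pi_j=0$ for $j<0$. We put $f_j=0$ when
$\pi_j=0$. From (\ref{linear}),
\begin{align}
\E\big[y_{t,i}\,{\bf 1}\{t\in{\rm phase}\ k\}\big]
&=2^{-k}\sum_{s\in{\cal S}_k}\pi_{t-s}\,f_{t-s}^\T\,\xi(s),\label{part}\\
E_{ki}(d)&=2^{-k}\sum_{s\in{\cal S}_k}\sum_{j\ge0}\pi_j\big(f_j^\T\xi(s)\big)^2 .\label{energy}
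\end{align}
Consider the square matrix
\[
M_{ss'}=\pi_{t-s}\,f_{t-s}^\T\,\xi(s'),\qquad s,s'\in{\cal S}_k .
\]
Its entries are inner products in $\R^r$, so its rank is at most $r$. The sum in (\ref{part}) is its
trace. Different rows have different values of $j=t-s$, and $\pi_j^2\le\pi_j$. Hence (\ref{energy})
gives $\|M\|_F^2\le2^kE_{ki}(d)\le\omega4^k$. By Lemma \ref{trace}, the absolute value of (\ref{part})
is at most $\sqrt{\omega r}$. Finally, $\bar y_{t,i}$ is the sum of (\ref{part}) over $k$, and by (S3)
at most two terms are nonzero.
\end{proof}

\begin{theorem}\label{sandwich}
Let Assumption 1 hold and let $2^n\ge\kappa\hat J_n$, which is true if $2^n\ge\kappa J_1$. Then
\[
J_{\sqrt{6r}}\ \le\ \hat J_n\ \le\ J_1 .
\]
\end{theorem}
\begin{proof}
In view of (\ref{lower}), only the first inequality needs proof. Let $\theta>1$ and
$g(d)=\phi(d)-\theta c^\T d$. The function $g$ is continuous by Lemma \ref{smooth}, and
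$g(d)\le\hat J_n-(\theta-1)c^\T d$. It therefore has a maximizer $d\ge0$. We may increase any one
coordinate of $d$, or scale $d$ down, so Lemma \ref{smooth} gives
\[
E(d)\le\theta c,\qquad d^\T(E(d)-\theta c)\ge0 .
\]
It follows that $V(d)=g(d)-d^\T(E(d)-\theta c)\le\hat J_n$. For the last phase, (\ref{kappa}) gives
$E_{ni}(d)\le\kappa V(d)\le2^n$. Lemma \ref{peak} with $\omega=3\theta/2$ now provides a control with
cost at most $\hat J_n$ and $\|\bar y_t\|_\infty\le\sqrt{6\theta r}$. Let $\theta$ decrease to $1$,
pass to a pointwise convergent subsequence of these controls, and apply Fatou's lemma.
\end{proof}

\section{A Polynomial Algorithm for the Constrained LQR}

The recursion (\ref{riccati}) contains exponentially many Riccati steps, and $\bar u_t$ is an average
over $2^n$ schedules. The first difficulty is removed by the doubling algorithm \cite{anderson78}, and
the second by summing over one binary digit at a time. No sampling is needed.

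\begin{lemma}\label{eval}
Let the data be rational, let Assumption 1 hold, and let $n\le\poly$. On a box
$0\le d_{ki}\le2^{\poly}$, the values and the Lipschitz constant of $\phi$ are at most $2^{\poly}$. For
rational $d$ in this box, $\phi(d)$, $\bar u_t$, and $\bar x_t$ can be computed within $2^{-p}$ in time
polynomial in $L$, $p$, $\log(t+2)$, and the length of $d$.
\end{lemma}
\begin{proof}
See Appendix A.
\end{proof}

\begin{algorithm}\label{algo} {\bf (Averaged scheduled LQR)}\\*
Data: rational $A,B,C,Q,R,x_0$, a cost target $v>0$, and $0<\epsilon\le1$.
\begin{itemize}
\item[] Step 1: Take the least $n\ge1$ with $2^n\ge\kappa(v+1)$. Set $U=4(v+1)$,
$\Lambda=5\kappa^2(v+1)$, and $h=\epsilon/(4+4\Lambda U^2)$.
\item[] Step 2: Find $d\in[0,U]^{nq}$ at which $g(d)=\phi(d)-\frac54c^\T d$ is within $h^2$ of its
maximum over this box.
\item[] Step 3: Compute a rational $\beta$ with $\beta\le\phi(d)-c^\T d\le\beta+\epsilon/2$.
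\item[] Step 4: If $\beta>v$, report that $J_1>v$. Otherwise return $\beta$ and the weights $d$, which
describe the averaged design.
\end{itemize}
\end{algorithm}

\begin{theorem}\label{main}
Under Assumption 1, Algorithm \ref{algo} is deterministic and runs in time polynomial in the binary
length of its data, including $v$ and $\epsilon$. Either it correctly reports that $J_1>v$, or it
returns $\beta\le\min\{v,J_1\}$ and a design with
\[
\sum_{t\ge0}\ell(\bar x_t,\bar u_t)\le\beta+\epsilon,\qquad
\|\bar y_t\|_\infty\le3\sqrt r\quad\mbox{for all }t\ge0 .
\]
Each $\bar u_t$ and $\bar x_t$ can be computed within $2^{-p}$ in time $\poly(L,p,\log(t+2))$.
\end{theorem}
\begin{proof}
The running times follow from Lemmas \ref{concave} and \ref{eval}. By (\ref{lower}), $\beta\le J_1$, so
the report in Step 4 is correct. Suppose that $\beta\le v$. Then $\phi(d)-c^\T d\le v+\frac12$. Since
also $g(d)\ge g(0)-h^2\ge-\frac12$, we obtain
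\[
c^\T d\le4(v+1),\qquad \phi(d)\le5(v+1),\qquad \|d\|_\infty\le\tfrac83(v+1)\le U-1 .
\]
Thus we remain in the box if we add $h$ to one coordinate of $d$, or replace $d$ by $(1-h)d$. Neither
change can increase $g$ by more than $h^2$. Lemma \ref{smooth} therefore yields
\[
E_{ki}(d)-\tfrac54c_k\le h+\Lambda h\le\tfrac\epsilon4,\qquad
-d^\T\big(E(d)-\tfrac54c\big)\le h+\Lambda U^2h\le\tfrac\epsilon4 .
\]
The first inequality gives $E_{ki}(d)\le\frac32c_k=\frac94\,2^k$ for $k<n$. The second gives
\[
V(d)=g(d)-d^\T\big(E(d)-\tfrac54c\big)\le\beta+\epsilon\le v+1 .
\]
Hence $E_{ni}(d)\le\kappa(v+1)\le2^n$, and Lemma \ref{peak} applies with $\omega=9/4$.
\end{proof}

\begin{remark}
To respect the true limits, let $\gamma\ge3\sqrt r$ be rational, run the algorithm with $\gamma x_0$
and $\gamma^2v$, and divide the control by $\gamma$. Whenever $J_{1/\gamma}\le v$, the result satisfies
$\|y_t\|_\infty\le1$ and costs at most $J_{1/\gamma}+\epsilon$.
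\end{remark}

\section{Complexity Analysis}

\subsection{The exponent $1/2$ cannot be lowered}

With $v=\epsilon=1$, Algorithm \ref{algo} distinguishes the instances with $J_1\le1$ from those with
$J_{3\sqrt r}>2$. We now show that a smaller power of $r$ makes this hard, even if the cost may be
wrong by an exponential factor. The proof turns a constraint satisfaction problem into the peak of a
signal with few frequencies. The sampling of conjunctions is a standard device \cite{zuckerman96}, and
the maximum of a sparse Fourier sum on the Boolean cube was studied in \cite{hv04}.

\begin{theorem}\label{hard}
Fix $0<\delta<1/2$ and put $\gamma=r^{1/2-\delta}$. Unless ${\rm NP}\subseteq{\rm BPP}$, no randomized
polynomial algorithm distinguishes $J_1\le1$ from $J_\gamma>2^r$. This holds for rational instances
with a Schur stable $A$, a single input, positive definite weights, and no limit other than that on
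the input.
\end{theorem}
\begin{proof}
Let $p$ be a large prime, to be chosen in terms of $\delta$. Take an instance of Lemma \ref{chan} with
$\nu\ge16$ variables. Call it {\it good} in the first case of that lemma and {\it bad} in the second.

{\it Sampling.} Put
\[
\sigma=2p^{2-p},\qquad k=\lceil\log_2\nu\rceil,\qquad M=\lceil\nu\sigma^{-k}\rceil,\qquad b=12p\nu .
\]
Form $M$ independent tests, each the conjunction of $k$ independent uniformly chosen constraints. A
test involves at most $pk$ variables.

In a bad instance, a fixed assignment passes a binomial number of tests with mean at most $2\nu$. As
$b$ is at least six times the mean, Chernoff's bound shows that it passes $b$ or more with probability
at most $2^{-b}$. There are $p^\nu$ assignments. So with probability at least $3/4$, every assignment
passes fewer than $b$ tests.

In a good instance, some assignment has mean at least $M2^{-k}\ge16$. By Chebyshev's inequality, it
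passes at least $M2^{-k-1}$ tests with probability at least $3/4$. We assume from now on that the
relevant event occurs.

{\it A trigonometric polynomial.} The Fej\'er kernels
\[
\chi_a(\vartheta)=\Big|\frac1p\sum_{j=0}^{p-1}e^{{\rm i}j(\vartheta-2\pi a/p)}\Big|^2,
\qquad a\in{\bf Z}_p,
\]
have degree $p-1$, sum to one, and satisfy $\chi_a(2\pi a/p)=1$. Let $\psi_a$ be a real trigonometric
polynomial of degree at most $p-1$, with rational coefficients, that is uniformly within $1/(8p)$ of
$\frac34\chi_a+\frac1{8p}$. Then $\psi_a\ge0$ and $\sum_a\psi_a\le1$. Moreover, $\psi_a\ge\frac12$
within some distance $\eta_p>0$ of $2\pi a/p$. Define
\[
f(\vartheta_1,\ldots,\vartheta_\nu)=\sum_{\rm tests}\ \sum_{(a_i)}\ \prod_i\psi_{a_i}(\vartheta_i).
\]
Here $i$ runs over the distinct variables of the test, and $(a_i)$ runs over their assignments that
pass it. The function $f$ is nonnegative and has at most $M(2p)^{pk}$ frequency vectors.

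Give each variable $i$ an independent random value, equal to $a$ with probability at least
$\psi_a(\vartheta_i)$. Then $f$ is at most the expected number of tests passed. Thus $f\le b$ everywhere
in a bad instance. In a good instance, $f\ge2^{-pk}M2^{-k-1}$ whenever each $\vartheta_i$ is within
$\eta_p$ of a certain target angle, modulo $2\pi$.

{\it A signal.} Fix a rational $\tau$ with $0<\tau\le\min\{1/2,\eta_p/28\}$, and let
$\theta_i=2\arctan\tau^i\in[\tau^i,2\tau^i]$. The sine and cosine of $\theta_i$ are rational. Choose
integers $t_\nu,t_{\nu-1},\ldots,t_1$ in this order, with $0\le t_i\le2\pi/\theta_i$, so that
$(t_\nu+\cdots+t_i)\theta_i$ is within $\theta_i$ of the $i$th target. The later choices move this angle
by at most $2\tau^i\sum_{j<i}2\pi\tau^{-j}\le8\pi\tau$. Hence the time $t^*=\sum_it_i$ brings all the
angles $t^*\theta_i$ within $\eta_p$ of their targets, and $t^*\le T:=\lceil13\tau^{-\nu}\rceil$. Set
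\[
\rho=1-\frac1{2T},\qquad w_t=\rho^tf(t\theta_1,\ldots,t\theta_\nu)/b .
\]
In a bad instance, $0\le w_t\le\rho^t$ for all $t$. In a good instance, since $\rho^{t^*}\ge\frac12$,
\begin{equation}\label{high}
w_{t^*}\ge\sigma^{-k}\,2^{-(p+1)k}/(48p).
\end{equation}

{\it The plant.} The signal $w_t$ is a rational linear function of the state $\xi_t$ of an autonomous
system with one $2\times2$ block for each frequency vector. Each block is $\rho$ times a rational
rotation and starts at $(1,0)$. Add one state $z_{t+1}=u_t-w_t$ with $z_0=0$. The plant is Schur stable
and has order $r\le2M(2p)^{pk}+1$. Take the stage cost
\[
\ell=2^{r+1}z^2+(\|\xi\|^2+u^2)/(2Tr).
\]
For fixed $p$, these data are computed in time polynomial in the size of the given instance.

In a bad instance, $u_t=w_t$ is admissible and keeps $z_t=0$. It has
$\|\xi_t\|^2+u_t^2\le r\rho^{2t}$, so $J_1\le1$. In a good instance, (\ref{high}) and the bound on $r$
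give
\[
\log_2w_{t^*}\ge k\,(p\log_2p-O(p)),\qquad \log_2r\le k\,(2p\log_2p+O(p)),
\]
with absolute constants. If $p$ is large enough in terms of $\delta$, then $w_{t^*}\ge2\gamma$. Every
control with $|u_t|\le\gamma$ then has $|z_{t^*+1}|\ge\gamma\ge1$, and so $J_\gamma>2^r$.
\end{proof}

\begin{remark}
Theorem \ref{hard} concerns algorithms that, like Algorithm \ref{algo}, must either reject the target
or guarantee that their design meets it. It does not apply to a procedure that produces a control and
says nothing about whether the target is met.
\end{remark}

\subsection{Plants of fixed order}

The hard instances above have large order. When the order is fixed, we can approximate the constrained
problem itself and double its horizon repeatedly. Multiplicative approximation within dynamic
programming is a familiar idea \cite{hklos14}. Here time invariance keeps the number of levels small,
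and the symmetry of the limits turns every error into a small change of scale.

\begin{theorem}\label{fixed}
Let the data and $v>0$ be rational, let Assumption 1 hold, and let $1/\epsilon$ be a positive integer.
A deterministic algorithm running in time $(L/\epsilon)^{O(r)}$ either correctly reports that $J_1>v$,
or returns a control law $u_t=\hat u_t+K(x_t-\hat x_t)$ whose trajectory from $x_0$ has cost at most
$(1+\epsilon)v$ and $\|y_t\|_\infty\le1+\epsilon$. The reference $(\hat x_t,\hat u_t)$ vanishes from a
computed time $N$ on, and each of its terms can be computed within the same time bound.
\end{theorem}
\begin{proof}
In this proof, $\poly$ is a polynomial in $L$ and $\log(1/\epsilon)$. A {\it relaxed trajectory}
satisfies $\hat x_{t+1}=A\hat x_t+B\hat u_t+w_t$ and has the stage cost
$\ell(\hat x_t,\hat u_t)+\|w_t\|^2/h^2$, where $h>0$ will be small.

{\it From relaxed to true trajectories.} The first paragraph of the proof of Lemma \ref{eval} provides
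a rational gain $K$ and a number $\Gamma\le2^{\poly}$ with the following property. The solution of
$e_{t+1}=(A+BK)e_t-w_t$, $e_0=0$, satisfies $\sum\ell(e_t,Ke_t)\le\Gamma^2\sum\|w_t\|^2$. Choose
$h=2^{-\poly}$ with $\Gamma h(1+\sqrt{\kappa v})\le\epsilon/10$.

Suppose that a relaxed trajectory goes from $x_0$ to $0$ in $N$ steps, with
\begin{equation}\label{goal}
\|\hat y_t\|_\infty\le\theta,\qquad\mbox{relaxed cost}\le\theta^2v,\qquad\theta=1+\epsilon/5 .
\end{equation}
Extend it by zero. The control law in the theorem gives $x_t=\hat x_t+e_t$. By the triangle inequality
and (\ref{kappa}), its signals are bounded by $\theta(1+\epsilon/10)\le1+\epsilon$, and its cost by
$\theta^2(1+\epsilon/10)^2v\le(1+\epsilon)v$. So it suffices to achieve (\ref{goal}).

Let ${\cal C}_k(b)\subset\R^{2r}$ be the set of pairs of end states of relaxed trajectories with $2^k$
steps, $\|\hat y_t\|_\infty\le1$, and relaxed cost at most $b$. It is symmetric, convex, and compact. If
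$2^{-\poly}\le b\le v$, it lies between balls of radii $2^{-\poly}$ and $2^{\poly}$. The inner ball is
obtained by using $w$ alone at the first and last steps. The outer ball follows from the positive
definiteness of the stage cost.

Choose $N=2^n\ge20/(\epsilon h^2\lambda_{\min}(Q))$ with $n\le\poly$. If $J_1\le v$, the optimal
trajectory has $\|x_t\|^2\le v/(N\lambda_{\min}(Q))$ for some $1\le t\le N$. Taking $w_{t-1}=-x_t$ and
then staying at zero adds at most $\epsilon v/20$ to the cost. Therefore
\begin{equation}\label{member}
J_1\le v\quad\Longrightarrow\quad(x_0,0)\in(1+\epsilon/20)\,{\cal C}_n(v).
\end{equation}

{\it Doubling.} Put $\eta=\epsilon/(100(n+1))$ and $\alpha_k=(1+3\eta)^{k+1}$, so that
$\alpha_n\le1+\epsilon/20$. Let $I$ be the least integer with $(1+\eta)^{-I}\le\eta$. At level $k$ we
use the budgets $b=v(1+\eta)^{-i}$, $0\le i\le(n-k)I$. For each of them we construct a symmetric
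polytope $S_k(b)$ such that
\begin{itemize}
\item[(a)] $S_k(b)\supset\alpha_k^{-1}{\cal C}_k(b)$;
\item[(b)] each vertex is the pair of end states of a recorded relaxed trajectory with $2^k$ steps,
$\|\hat y_t\|_\infty\le\alpha_k$, and relaxed cost at most $\alpha_k^2b$.
\end{itemize}
For $k=0$, apply Lemma \ref{net} to ${\cal C}_0(b)$, which is a linear image of an explicitly given convex
body. Convex programming finds a rational one-step trajectory for each vertex, within the slack
$\alpha_0$.

For a budget $b$ at level $k+1$, call two budgets $b',b''$ {\it allowed} if they lie in
$[b(1+\eta)^{-I},b]$ and $b'+b''\le(1+3\eta)b$. Let $D$ be the convex hull of all $(x,x'')$ such that
$(x,x')\in S_k(b')$ and $(x',x'')\in S_k(b'')$ for some $x'$ and some allowed pair. Any two costs with
sum at most $b$ can be rounded up to an allowed pair, so $D\supset\alpha_k^{-1}{\cal C}_{k+1}(b)$. By
concatenation and convex combination, every point of $D$ has a trajectory that satisfies (b) at level
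$k+1$. In particular, $D\subset\alpha_{k+1}{\cal C}_{k+1}(b)$. Linear functions are maximized over $D$
by linear programming, and Lemma \ref{net} gives $S_{k+1}(b)$. The number and the length of the
vertices do not grow with $k$.

One more linear program per vertex expresses each half of its trajectory as a linear combination of
the trajectories recorded at level $k$. We store only these coefficients. The term with index $t$ of a
level-$n$ trajectory is then obtained from a product of $n$ stored matrices, selected by the binary
digits of $t$.

Finally, test whether $(1+\epsilon/20)^{-2}(x_0,0)\in S_n(v)$. If not, (\ref{member}) and (a) show that
$J_1>v$. If so, (b) gives (\ref{goal}), because $(1+\epsilon/20)^3\le\theta$. There are
$\poly(L,1/\epsilon)$ polytopes with $(r/\eta)^{O(r)}$ vertices each, which gives the running time.
\end{proof}

\section{Two Design Examples}

The first example shows, without any complexity assumption, that the factor $\sqrt{6r}$ in Theorem
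\ref{sandwich} cannot be replaced by a number below $H=\frac14\sqrt{6r}$. Let $\xi\in\R^{r-1}$ be an
autonomous delay line whose output $w_t$ equals $H$ at $t=r-2$ and zero otherwise. Let
$z_{t+1}=u_t-w_t$, $z_0=0$, and $\ell=z^2+\mu(\|\xi\|^2+u^2)$ with $\mu>0$. A phase $k<n$ that can
contain the time $r-2$ has $2^k\ge r/4$, and hence $c_k\ge H^2$. The control $u_t=w_t$ is therefore a
policy with $E\le c$, which gives $\hat J_n\le\mu rH^2$ for every $n$. On the other hand,
$J_\gamma\ge(H-\gamma)^2$ for $\gamma<H$. Thus $J_\gamma>\hat J_n$ when $\mu$ is small.

The second example concerns the invariant ellipsoid method. This method looks for a gain $K$ and an
ellipsoid ${\cal E}$, centered at the origin, such that
\begin{equation}\label{lmi}
x_0\in{\cal E},\qquad(A+BK){\cal E}\subset{\cal E},\qquad|Kx|\le\gamma\ \mbox{ on }{\cal E}.
\end{equation}
The example uses the gap between the peak gain and the RMS gain of a filter, which was studied by
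Boyd and Doyle \cite{bd87}.

\begin{theorem}\label{ellipsoid}
For every $r\ge1$ and $0<\gamma<2r-1$, there are a controllable single-input plant of order $r$ and a
state $x_0$ such that $J_1<\infty$ but (\ref{lmi}) has no solution.
\end{theorem}
\begin{proof}
For $g(z)=\sum_{t\ge0}g_tz^t$, write $\|g\|_1=\sum|g_t|$ and $\|g\|_\infty=\max_{|z|\le1}|g(z)|$. For
$0<a<1$,
\[
\frac{z-a}{1-az}=-a+k_a(z),\qquad k_a(z)=(1-a^2)\sum_{t\ge1}a^{t-1}z^t .
\]
As $a\to1$, we have $\|k_a\|_1\to2$, the coefficients of $k_a$ tend to zero uniformly, and
$\|(z^j-1)k_a\|_1\to0$ for each $j$. Hence, if $\|g\|_1<\infty$, then $\|gk_a-g(1)k_a\|_1\to0$ and
\[
\|(-a+k_a)g\|_1\to\|g\|_1+2|g(1)| .
\]
By induction, a product of $r-1$ such factors, with distinct $a_1,\ldots,a_{r-1}$, has
$\|\cdot\|_\infty=1$ and can have $\|\cdot\|_1$ arbitrarily close to $2r-1$. Dividing it by $1-a_rz$
with a small $a_r>0$ gives a function $g$ with $\|g\|_1>\gamma\|g\|_\infty$.

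Let $A={\rm diag}(1/a_1,\ldots,1/a_r)$ and $B=(1,\ldots,1)^\T$, which is a controllable pair. By partial
fractions, $g_t=w^\T A^{-t-1}B$ for some $w\in\R^r$. Choose $T$ with
$\sum_{t<T}|g_t|>\gamma\|g\|_\infty$, and put
\[
x_0=\sum_{t<T}A^{-t-1}B\,{\rm sign}(g_t).
\]
The control $u_t=-{\rm sign}(g_t)$ brings $x_0$ to zero in $T$ steps, so $J_1<\infty$.

Suppose that (\ref{lmi}) holds, and let $F=A+BK$. The trajectory $F^tx_0$ is bounded and $A^{-t}\to0$.
Therefore $x_0=-\sum_{t\ge0}A^{-t-1}BKF^tx_0$, and $w^\T x_0=-Kg(F)x_0$. The matrix $F$ is a contraction
in the Euclidean norm whose unit ball is ${\cal E}$. Von Neumann's inequality states that $g(F)$ then has
norm at most $\|g\|_\infty$. It follows that $\sum_{t<T}|g_t|=w^\T x_0\le\gamma\|g\|_\infty$, a
contradiction.
\end{proof}

\section{Conclusions}

For stabilizable plants with positive definite weights and symmetric limits, the infinite-horizon
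constrained LQR problem can be solved in polynomial time if the limits are relaxed by the factor
$3\sqrt r$. No smaller power of $r$ suffices unless ${\rm NP}\subseteq{\rm BPP}$, while for fixed order
the factor can be made arbitrarily close to one. The $3\sqrt r$ design is an average of classical LQR
trajectories, and it replaces one variable per time step by one weight per constraint and time scale.
Like the design in \cite{yang13}, it is computed for a given initial state. We have not tested it
numerically, and we leave open whether an efficiently computable stationary feedback achieves the same
factor.

\section{Appendix A: Proofs of Technical Lemmas}

\begin{proof}[Proof of Lemma \ref{net}:]
The ellipsoid method finds coordinates in which $D$ contains the unit ball and lies in a ball of radius
$\varrho=\poly(a)$ \cite[Section 4.6]{gls88}. Take a net of unit directions with mesh
$\eta/(4\varrho)$. For each direction, find a point of $D$ that is optimal within $\eta/2$. The support
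function of the symmetric hull of these points is within $\eta$ of that of $D$ on the unit sphere, so
this hull contains $(1-\eta)D$. Return to the original coordinates, multiply the points by
$1-\eta/2$, and round them with error at most $\eta2^{-b}/4$. They remain in $D$. Their symmetric hull
contains $(1-7\eta/4)D$, which contains $(1+3\eta)^{-1}D$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{smooth}:]
Under the weights $d+\Delta$, the optimal policy for $d$ has the value $\phi(d)+\Delta^\T E(d)$. This
proves the upper bound. Any other policy of finite cost differs from it by a trajectory $(x',u',y')$
that starts at zero and has finite expected cost $V'$. Expand the objective for $d+\Delta$ in this
difference. The linear term that belongs to the weights $d$ vanishes by optimality. By (\ref{kappa}) and
the Cauchy--Schwarz inequality, the linear term that belongs to $\Delta$ is at least
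$-2\kappa\|\Delta\|_\infty\sqrt{V(d)V'}$. The quadratic term is at least $V'$, because $d+\Delta\ge0$.
Their sum is at least $-\kappa^2\|\Delta\|_\infty^2V(d)$, and $V(d)\le\phi(d)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{eval}:]
{\it Size bounds.} The Kalman decomposition and a deadbeat gain for the controllable part are obtained
by rational linear algebra. They give a stabilizing gain $K$ of polynomial length. The solution of
\[
X=Q+K^\T RK+(A+BK)^\T X(A+BK)
\]
also has polynomial length, and $Q\preceq P_\infty\preceq X$. The matrix $A+BK$ contracts the norm
defined by $X$ by a factor $1-2^{-\poly}$. Summing a geometric series gives the bound $\Gamma$ used in
Theorem \ref{fixed}.

If $\|d\|_\infty\le U\le2^{\poly}$, every stage cost is at most $(1+\kappa U)\ell$. Therefore $P_k$ and
$\tilde P_k$ lie between $Q$ and $(1+\kappa U)X$. Since $E_{ki}(d)\le\kappa\phi(d)$, Lemma \ref{smooth}
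gives the bound on the Lipschitz constant.

{\it Doubling.} Within either half of phase $k$, the optimal trajectory satisfies
\[
u_j=-R_k^{-1}B^\T\lambda_{j+1},\qquad\lambda_j=Q_kx_j+A^\T\lambda_{j+1}.
\]
Eliminating the midpoint shows by induction that, for $T=1,2,4,\ldots$,
\begin{equation}\label{twopoint}
x_{j+T}=A_Tx_j-G_T\lambda_{j+T},\qquad\lambda_j=H_Tx_j+A_T^\T\lambda_{j+T}.
\end{equation}
Here $A_1=A$, $G_1=BR_k^{-1}B^\T$, $H_1=Q_k$, and, with $Z_T=(I+G_TH_T)^{-1}$,
\[
A_{2T}=A_TZ_TA_T,\quad G_{2T}=G_T+A_TZ_TG_TA_T^\T,\quad H_{2T}=H_T+A_T^\T H_TZ_TA_T .
\]
The matrices $G_T$ and $H_T$ are symmetric and positive semidefinite. A terminal matrix $P$ imposes
$\lambda_T=Px_T$, which gives
\begin{equation}\label{terminal}
x_T=(I+G_TP)^{-1}A_Tx_0,\qquad{\cal R}_k^T(P)=H_T+A_T^\T P(I+G_TP)^{-1}A_T .
\end{equation}

These matrices are bounded independently of $T$, even if $A$ is unstable. First, $H_T$ is the optimal
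$T$-step cost matrix, so $Q\preceq H_T\preceq(1+\kappa U)X$. Next, the stage costs of a solution with
boundary data $x_0=x$ and $\lambda_T=\lambda$ add up to
$x_0^\T\lambda_0-x_T^\T\lambda_T=x^\T H_Tx+\lambda^\T G_T\lambda$. There is $\kappa_1\le2^{\poly}$ with
$\|Ax+Bu\|^2\le\kappa_1\ell(x,u)$ for all $x,u$. Applying this at the last step, we get
\[
\|A_Tx-G_T\lambda\|^2\le\kappa_1\big(x^\T H_Tx+\lambda^\T G_T\lambda\big).
\]
Taking $\lambda=0$ and then $x=0$ gives $\|A_T\|^2\le\kappa_1\|H_T\|$ and $\|G_T\|\le\kappa_1$. The
identity $(I+GP)^{-1}=P^{-1}(P^{-1}+G)^{-1}$ bounds all the inverses by $2^{\poly}$.

The same recursion with $d=0$ approximates $P_\infty$. Let $P_\infty\preceq\kappa_2Q$ with
$\kappa_2\le2^{\poly}$. The optimal $T$-step trajectory from $x$ has a time $t<T$ with
$x_t^\T Qx_t\le x^\T P_\infty x/T$. Switching to the classical LQR at that time shows that
\[
H_T\preceq P_\infty\preceq H_T+(\kappa_2/T)P_\infty .
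\]
Hence $p+\poly$ doublings give $p$ bits of $P_\infty$.

By (\ref{riccati}) and (\ref{terminal}), $\phi(d)$ is obtained from polynomially many matrix additions,
products, and inversions, whose exact operands and results have norms at most $2^{\poly}$. Each operation
amplifies a sufficiently small error by at most $2^{\poly}$. Polynomially many extra bits of working
precision therefore suffice.

{\it The average.} Equation (\ref{terminal}) gives matrices $\Phi_{i,0}$ and $\Phi_{i,1}$ with
$x_{s_{i+1}}=\Phi_{i,b_i}x_{s_i}$. For each half of phase $k<n$, it also gives a matrix $W$ that maps
$x_{s_k}$ to the boundary data of that half, namely its initial state and its final costate. For an
interval of length $2T$ with boundary data $(x,\lambda)$, (\ref{twopoint}) gives the midpoint values
\[
x_{\rm mid}=Z_T(A_Tx-G_TA_T^\T\lambda),\qquad\lambda_{\rm mid}=H_Tx_{\rm mid}+A_T^\T\lambda .
\]
For $T=2^i$, let $\Psi_{i,0}$ and $\Psi_{i,1}$ map $(x,\lambda)$ to the boundary data of the left and
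right subintervals. The state and control at position $j=\sum_{i<k}2^ij_i$ of the half phase are then a
fixed linear function of
\begin{equation}\label{product}
\Psi_{0,j_0}\cdots\Psi_{k-1,j_{k-1}}\,W\,\Phi_{k-1,b_{k-1}}\cdots\Phi_{0,b_0}\,x_0 .
\end{equation}
By (\ref{part}), we must sum (\ref{product}) over all digits such that $j+\sum_{i<k}2^ib_i$ equals a
given integer. We work from the most significant position to the least, and keep one partial sum for
each value of the carry into the current position. A step replaces each of these two matrices by a sum
of at most four terms $\Psi_{i,j_i}Y\Phi_{i,b_i}$, where $Y$ is one of the previous two. This takes
$O(k)$ matrix operations.

For phase $n$, take $W=I$, $\Psi_{i,0}=I$, and $\Psi_{i,1}=(A+BK_\infty)^{2^i}$. Use as many positions as
$n$ and the binary length of $t$ require, with $b_i=0$ and $\Phi_{i,0}=I$ for $i\ge n$. The powers of
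$A+BK_\infty$ have norm at most $\sqrt{\|X\|/\lambda_{\min}(Q)}$. Every partial sum has norm at most
$2^{\poly(L,\log(t+2))}$, so the preceding error estimate applies again.
\end{proof}

\end{document}
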